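\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\finf}{f_{\inf}}

\begin{document}

\title{Exact Conditions for Convergence of a Fully Stochastic\\ Second-Order Trust Region Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditions are established for almost-sure convergence of the second-order TRish algorithm of Curtis and Shi on nonconvex problems. The stochastic gradients need only be unbiased with bounded variance. The stochastic Hessians may be biased, correlated with the gradients, and growing in norm, and the iterates are not assumed to be bounded. The conditions require one explicit series to diverge and four to converge. They are sufficient for all bounded parameter sequences, and necessary under a mild monotonicity requirement. When the Hessian of the objective is $\nu$-H\"older continuous, they show that suitably normalized steps with nominal stepsizes $w_k$ can guarantee convergence exactly when $\sum w_k=\infty$ and $\sum w_k^{(4+3\nu)/(2+\nu)}<\infty$. For a Lipschitz Hessian, the Robbins--Monro exponent $2$ is thus replaced by $7/3$, which is impossible for the stochastic gradient method. With fixed parameters at the corresponding scale, a local average of the iterates is $\epsilon$-stationary after $O(\epsilon^{-7/2})$ single-sample iterations.
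\end{abstract}

\section{Introduction}

The stochastic gradient method (SG) is classically run with stepsizes satisfying the conditions of Robbins and Monro \cite{RM}, namely $\sum w_k=\infty$ and $\sum w_k^2<\infty$. If the objective $f$ is bounded below and has a Lipschitz gradient, these conditions ensure that $\nabla f(x_k)\to0$ almost surely \cite{BT}. This holds in the \emph{fully stochastic} regime, where all that is known about the gradient estimates is that they are unbiased and have variance at most $\sigma^2$.

The TRish algorithm \cite{CSS} normalizes its steps using a stepsize $\alpha_k$ and two parameters $\gamma_{1,k}\geq\gamma_{2,k}$. Curtis and Shi \cite{CS} extended it to quadratic models with uniformly bounded stochastic Hessians. For general nonconvex $f$ in the fully stochastic regime, they prove that the expected average squared gradient norm is asymptotically at most $(8\gamma_1^2/\gamma_2^2-1)\sigma^2$. To prove that $\nabla f(x_k)\to0$ almost surely, they assume further that the variance is $O(1/k)$ and that the stochastic gradients have bounded second moments \cite[\S4.2]{CS}. These results do not say when TRish converges with nonvanishing variance, or whether it ever has a guarantee that SG lacks.

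In this paper, we answer both questions. Let $M_k^2$ bound the second moment of the norm of the $k$th stochastic Hessian, let $\nabla^2f$ be $\nu$-H\"older continuous, and put $w_k:=\gamma_{1,k}\alpha_k$. The case $\nu=0$ is exactly the function class of \cite[\S4.2]{CS}. We prove (Theorem~\ref{th.suff}) that $\nabla f(x_k)\to0$ almost surely if
\begin{equation}\label{eq.main}
\sum_k w_k=\infty\quad\text{and}\quad
\sum_k\Big(\gamma_{2,k}^2\alpha_k^2+w_k^2\alpha_k^\nu+w_k(\gamma_{1,k}-\gamma_{2,k})^2+w_k^3M_k^2\Big)<\infty .
\end{equation}
We also prove the converse (Theorem~\ref{th.nec}) under a monotonicity requirement that all power-law schedules satisfy: if \eqref{eq.main} is violated, then convergence fails on a problem with at most two variables.

One consequence is that, for a Lipschitz Hessian, TRish can use $w_k=k^{-\theta}$ precisely when $3/7<\theta\leq1$. By contrast, SG needs $\theta>1/2$ even on a quadratic. Another is that uniform boundedness of the stochastic Hessians can be relaxed to $\sum1/(1+M_k)=\infty$, and no further.

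\section{Literature Review}

The closest guarantee that we know for a trust region method is that of Fang, Na, Mahoney, and Kolar \cite{FNMK}. Their fully stochastic method also handles equality constraints. It converges almost surely with square-summable radius parameters and uniformly bounded Hessian approximations. Other work reduces the noise, by adaptive sampling \cite{BMR} or variance reduction \cite{FZL}. For deterministic trust region methods with growing model Hessians, see \cite[\S8.4]{CGT}.

Stepsizes that are not square summable can be treated by the ordinary differential equation method; see \cite{Ben,MHKC}. Those results use noise moments of order greater than two, bounded iterates or coercivity, and a Sard-type property, usually obtained by assuming $f\in C^n(\R^n)$. None of these is assumed here. Under such additional assumptions, weaker stepsize conditions than ours can suffice. We know of no earlier result identifying the exponent $7/3$ as a threshold for almost-sure convergence, or giving necessary and sufficient conditions for such convergence of TRish.

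For Lipschitz Hessians, Fang, Lin, and Zhang \cite{FLZ} showed that SG with bounded noise and local averaging has complexity $\epsilon^{-7/2}$ up to logarithmic factors. With bounded variance, the order $\epsilon^{-7/2}$ is attained by momentum and online learning methods \cite{CM,CDJ,PJM}. Lower bounds for stochastic gradient oracles are of order $\epsilon^{-4}$ without a Lipschitz Hessian \cite{A23} and, for zero-respecting methods, of order $\epsilon^{-7/2}$ with one \cite{A20}.

Our proofs borrow several ideas. Splitting the motion along the positive and negative eigenspaces of a frozen Hessian comes from \cite{FLZ}. Auxiliary iterates are common in the analysis of stochastic methods \cite{Mania}, and randomly refreshed reference points are used in loopless variance reduction \cite{KHR}. Skewed two-point noise is the usual way to exhibit the bias of normalization and clipping \cite{CSS,KHS}. The main new ingredients are the potential function in Lemma~\ref{lem.pot}, which needs only second moments and loses no logarithmic factor, and the construction in Lemma~\ref{lem.ratchet}.

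\section{Algorithm}

This section fixes the problem and recalls the method of \cite{CS}, which we analyze without modification.

\subsection{Problem Description}

We minimize $f:\R^n\to\R$ from a given point $x_1$. Iteration $k$ receives a random vector $g_k$ and a random symmetric matrix $H_k$. We write $\E_k$ for expectation conditioned on the history up to $x_k$, before $(g_k,H_k)$ is generated. Norms are Euclidean for vectors and spectral for matrices.

\subsection{Algorithm Description}

The parameters are deterministic sequences with $0<\alpha_k\leq\bar\alpha$ and $0<\gamma_{2,k}\leq\gamma_{1,k}\leq\bar\gamma$ for some constants $\bar\alpha$ and $\bar\gamma$. For $y\geq0$, define
\[
\varphi_k(y):=\alpha_k\max\big\{\gamma_{2,k},\min\{\gamma_{1,k},1/y\}\big\}.
\]

\medskip
\noindent\textbf{Algorithm TRish.} For $k=1,2,\dots$:
\begin{enumerate}
\item Obtain $(g_k,H_k)$ and set $\Delta_k:=\varphi_k(\|g_k\|)\|g_k\|$.
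\item Find a step $s_k$ with Cauchy decrease for
\begin{equation}\label{eq.sub}
\min_{\|s\|\leq\Delta_k}\ g_k^Ts+\tfrac12s^TH_ks .
\end{equation}
\item Set $x_{k+1}:=x_k+s_k$.
\end{enumerate}

As in \cite{CS}, Cauchy decrease means that $s_k$ is feasible and that no feasible nonnegative multiple of $-g_k$ has a smaller model value. The radius equals $\gamma_{1,k}\alpha_k\|g_k\|$, $\alpha_k$, or $\gamma_{2,k}\alpha_k\|g_k\|$ according to whether $\|g_k\|$ lies below, in, or above $[1/\gamma_{1,k},1/\gamma_{2,k}]$. We write
\[
w_k:=\gamma_{1,k}\alpha_k\quad\text{and}\quad\beta_k:=\gamma_{1,k}-\gamma_{2,k},
\]
and call $w_k$ the \emph{nominal stepsize}. The function $\varphi_k$ is nonincreasing, equals $w_k$ on $[0,1/\gamma_{1,k}]$, and is at least $w_k-\alpha_k\beta_k$. The function $y\mapsto y\varphi_k(y)$ is nondecreasing. SG is the special case $\beta_k=0$, $H_k=0$.

\section{Convergence Analysis}

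We first prove lemmas about a single iteration, then show that \eqref{eq.main} is sufficient, and finally show that it is necessary. Throughout, $\nu\in[0,1]$ and positive constants $L_g$, $L_H$, and $\sigma$ are fixed.

\begin{assumption}\label{ass.f}
The function $f$ is twice continuously differentiable, $\finf:=\inf f>-\infty$, and, for all $x\neq y$,
\[
\|\nabla^2f(x)\|\leq L_g\quad\text{and}\quad\|\nabla^2f(x)-\nabla^2f(y)\|\leq L_H\|x-y\|^\nu .
\]
\end{assumption}

For $\nu=0$ and $L_H=2L_g$, the second inequality follows from the first.

\begin{assumption}\label{ass.g}
There is a deterministic sequence $\{M_k\}\subset[0,\infty)$ such that, for all $k$,
\[
\E_k[g_k]=\nabla f(x_k),\qquad\E_k[\|g_k-\nabla f(x_k)\|^2]\leq\sigma^2,\qquad\E_k[\|H_k\|^2]\leq M_k^2 .
\]
\end{assumption}

As in the assumptions of \cite{CS}, the conditional law of $(g_k,H_k)$ may depend on $k$. We call the sequence $\{(\alpha_k,\gamma_{1,k},\gamma_{2,k},M_k)\}$ a \emph{schedule}. It is \emph{convergent} if $\nabla f(x_k)\to0$ almost surely in every run satisfying both assumptions. The parts of \eqref{eq.main} are
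\begin{gather*}
\text{(C0)}\ \sum w_k=\infty,\qquad
\text{(C1)}\ \sum\gamma_{2,k}^2\alpha_k^2<\infty,\qquad
\text{(C2)}\ \sum w_k^2\alpha_k^\nu<\infty,\\
\text{(C3)}\ \sum w_k\beta_k^2<\infty,\qquad
\text{(C4)}\ \sum w_k^3M_k^2<\infty .
\end{gather*}
Let $r_k$ be the sum of the $k$th terms in (C1)--(C4), and let
\[
\kappa:=\frac{4+3\nu}{2+\nu}=2+\frac{\nu}{2+\nu}.
\]

We use the functions
\[
\omega(\tau):=\min\{1,\tau\}^\nu\quad\text{and}\quad\Phi(\tau):=\int_0^\tau y\,\omega(y)\,dy,
\]
with $\omega\equiv1$ if $\nu=0$. With $L:=\max\{1,2L_g,L_H\}$, Assumption~\ref{ass.f} gives
\begin{equation}\label{eq.mod}
\|\nabla^2f(x)-\nabla^2f(y)\|\leq L\,\omega(\|x-y\|).
\end{equation}
The function $\omega$ is nondecreasing and subadditive, and $\omega(c\tau)\leq c\,\omega(\tau)$ for $c\geq1$. Hence $\Phi$ is convex, and
\begin{equation}\label{eq.Phi}
\tfrac13\tau^2\omega(\tau)\leq\Phi(\tau)\leq\tfrac12\tau^2\omega(\tau),\qquad\Phi(c\tau)\leq c^3\Phi(\tau)\quad(c\geq1).
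\end{equation}
The gradient of $u\mapsto\Phi(\|u\|)$ is $\omega(\|u\|)u$, which is $2\omega(\tau)$-Lipschitz on the ball $\|u\|\leq\tau$. Therefore
\begin{equation}\label{eq.Phi2}
\Phi(\|u+\delta\|)\leq\Phi(\|u\|)+\omega(\|u\|)u^T\delta+\omega(\|u\|+\|\delta\|)\|\delta\|^2 .
\end{equation}

\subsection{Fundamental Lemmas}

Cauchy decrease is usually used to bound the model value. The first lemma shows that it also locates the step.

\begin{lemma}\label{lem.step}
For all $k$, one has $\|s_k+\varphi_k(\|g_k\|)g_k\|\leq2w_k\|H_k\|\Delta_k$.
\end{lemma}

\begin{proof}
Drop the index, and put $\varphi:=\varphi_k(\|g\|)$ and $\bar s:=-\varphi g$. Then $\|s\|\leq\|\bar s\|=\Delta$, and the model value at $s$ is at most that at $\bar s$. Thus
\[
\frac{\|s-\bar s\|^2}{2\varphi}\leq\frac{\|\bar s\|^2-\bar s^Ts}{\varphi}=g^T(s-\bar s)\leq\tfrac12(\bar s-s)^TH(\bar s+s)\leq\|H\|\Delta\|s-\bar s\| .
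\]
The claim follows since $\varphi\leq w$.
\end{proof}

Next we bound the bias and moments of the step. Define $t_k$, $h_k$, and $b_k$ by
\[
t_k:=\big(\sigma^2+\|\nabla f(x_k)\|^2\big)^{1/2},\qquad h_k:=\E_k[\varphi_k(\|g_k\|)],\qquad\E_k[s_k]=-h_k(\nabla f(x_k)+b_k).
\]

\begin{lemma}\label{lem.mom}
Under Assumption~\ref{ass.g}, the following hold for all $k$:
\begin{enumerate}
\item[(a)] $w_k/(2\max\{1,\gamma_{1,k}t_k\})\leq h_k\leq w_k$;
\item[(b)] $\E_k[\|s_k\|^2]\leq\E_k[\Delta_k^2]\leq4h_kw_kt_k^2$;
\item[(c)] $\E_k[\Phi(\|s_k\|)]\leq(\gamma_{2,k}^2\alpha_k^2+w_k^2\alpha_k^\nu)t_k^2$;
\item[(d)] $h_k\|b_k\|^2\leq(4\sigma^2w_k\beta_k^2+32w_k^3M_k^2)t_k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index. Put $y:=\|g\|$ and $u:=\max\{1,y/t\}$, so that $\E_k[y^2]\leq t^2$ and $\E_k[u^2]\leq2$. The monotonicity properties of $\varphi$ give $\varphi(y)\geq\varphi(t)/u$ and $\Delta\leq ut\varphi(t)$. By Jensen's inequality, $h\geq\varphi(t)/2$. This proves (a), since $\varphi(t)\geq w/\max\{1,\gamma_1t\}$. It also gives $\E_k[\Delta^2]\leq2t^2\varphi(t)^2\leq4hwt^2$, which is (b).

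If $y\leq1/\gamma_2$, then $\|s\|\leq\min\{\alpha,wy\}$. Otherwise, $\|s\|\leq\gamma_2\alpha y$. Now (c) follows from \eqref{eq.Phi}.

For (d), unbiasedness gives
\[
-hb=\E_k[s+\varphi(y)g]+\E_k[(w-\varphi(y))(g-\nabla f(x))].
\]
By Lemma~\ref{lem.step}, the Cauchy--Schwarz inequality, and (b), the first term has squared norm at most $16hw^3M^2t^2$. In the second, $w-\varphi(y)$ lies in $[0,\alpha\beta]$ and vanishes unless $y>1/\gamma_1$. By the Cauchy--Schwarz and Markov inequalities and (a), its squared norm is at most
\[
\sigma^2\alpha^2\beta^2\min\{1,\gamma_1^2t^2\}\leq\frac{\sigma^2w^2\beta^2t^2}{\max\{1,\gamma_1t\}}\leq2h\sigma^2w\beta^2t^2 .
\]
Since $h^2\|b\|^2$ is at most twice the sum of these two bounds, (d) follows.
\end{proof}

Conditions (C2) and (C3) pull in opposite directions: for a given $w_k$, one favors a small $\alpha_k$ and the other a small $\gamma_{1,k}$. The exponent $\kappa$ comes from balancing them.

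\begin{lemma}\label{lem.kappa}
If $w_k\leq1$, then $w_k^\kappa\leq4r_k$.
\end{lemma}

\begin{proof}
If $\gamma_2\geq\gamma_1/2$, then $w^\kappa\leq w^2\leq4\gamma_2^2\alpha^2$. If $\gamma_1\leq\alpha^{1+\nu}$, then $w\leq\alpha^{2+\nu}$, so $w^\kappa\leq w^2\alpha^\nu$. In the remaining case, $w\leq\gamma_1^{(2+\nu)/(1+\nu)}$ and $\gamma_1\leq2\beta$, so $w^\kappa\leq w\gamma_1^2\leq4w\beta^2$.
\end{proof}

The usual descent inequality for $f(x_k)$ loses a term of order $w_k^2$, caused by noise in directions of positive curvature. Such noise is damped by later steps. We therefore store it in a separate vector and evaluate $f$ at what remains. The following construction is used only in the analysis.

For $a\in\R^n$, let $\Pi(a)$ be the orthogonal projector onto the span of the eigenvectors of $\nabla^2f(a)$ with nonnegative eigenvalues. A \emph{state} at $x_k$ is a pair $(a,z)$ such that $\xi:=x_k-z$ lies in the range of $\Pi(a)$. With $\Lambda:=42L$, we associate to it
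\[
\rho:=\|(z-a,\Lambda\xi)\|,\qquad\psi:=\rho\,\omega(\rho),\qquad G:=\nabla f(z),\qquad V:=f(z)+\Phi(\rho).
\]
Note that $\|\xi\|\leq\rho/\Lambda$ and $\|x_k-a\|\leq2\rho$. There are two operations on states.
\begin{itemize}
\item A \emph{reset} replaces $(a,z)$ by $(x_k,x_k)$.
\item A \emph{move} replaces $(a,z)$ by $(a,x_{k+1}-\xi^+)$, where
\[
\xi^+:=(I-h_k\nabla^2f(a))\xi+\Pi(a)\zeta_k\quad\text{and}\quad\zeta_k:=s_k-\E_k[s_k].
\]
Since $\xi^+$ lies in the range of $\Pi(a)$, the result is a state at $x_{k+1}$.
\end{itemize}
Given $(a_k,z_k)$, we perform a reset with probability $p_k:=\Lambda h_k\omega(\rho_k)$, and then in either case a move. This defines $(a_{k+1},z_{k+1})$. The resets are decided by independent uniform random variables that are independent of the run. From now on, $\E_k$ also conditions on those used before iteration $k$.

\begin{lemma}\label{lem.pot}
Under Assumptions~\ref{ass.f} and \ref{ass.g}, there are $\bar w,C>0$, depending only on $(L,\sigma)$, such that $w_k\leq\bar w$ implies $p_k\leq\frac12$ and
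\begin{equation}\label{eq.pot}
\E_k[V_{k+1}]\leq V_k-\tfrac1{32}h_k(\|G_k\|^2+\psi_k^2)+Cr_kt_k^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq.growth}
t_k^2+\rho_k^2\leq C(1+V_k-\finf).
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$ and take $\bar w\leq1/(2\Lambda)$, so that $p\leq\frac12$ and $hL\leq1$. Constants denoted $C$ may change from line to line. Consider any state $(a,z)$ at $x$, and write $A:=\nabla^2f(a)$, $\Pi:=\Pi(a)$, $\omega:=\omega(\rho)$, and $q:=\xi^TA\xi\geq0$.

Since $\|\nabla f(x)\|\leq\|G\|+\rho$, one has
\begin{equation}\label{eq.t}
t^2\leq C(1+\|G\|^2+\rho^2).
\end{equation}
Together with $\|G\|^2\leq2L_g(f(z)-\finf)$ and $\rho^2\leq1+3\Phi(\rho)$, this proves \eqref{eq.growth}. By \eqref{eq.mod}, the Hessian differs from $A$ by at most $2L\omega$ on the segment $[z,x]$. Hence $e:=\nabla f(x)-G-A\xi$ satisfies $\|e\|\leq2L\omega\|\xi\|\leq\psi$.

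\emph{Effect of a move.} Put $d:=G+e+b$. A move changes $z$ by
\[
\delta_z:=s-(\xi^+-\xi)=-hd+(I-\Pi)\zeta,
\]
and it changes $(z-a,\Lambda\xi)$ by $\delta:=(\delta_z,\Lambda(\xi^+-\xi))$. Let
\[
\mathcal R:=\E_k[\omega(\rho+\|\delta\|)\|\delta\|^2],
\]
where $\omega(\cdot)$ denotes the function. Since $\zeta$ has mean zero and $A$ is negative semidefinite on the range of $I-\Pi$, one has $\E_k[\delta_z^TA\delta_z]\leq Lh^2\|d\|^2\leq h\|d\|^2$. Marking quantities after the move by a plus sign, Taylor's theorem and \eqref{eq.Phi2} give
\begin{align*}
\E_k[f(z^+)]-f(z)&\leq-hG^Td+\tfrac h2\|d\|^2+\tfrac L2\mathcal R=-\tfrac h2\|G\|^2+\tfrac h2\|e+b\|^2+\tfrac L2\mathcal R,\\
\E_k[\Phi(\rho^+)]-\Phi(\rho)&\leq h\psi\|d\|-h\Lambda^2\omega q+\mathcal R .
\end{align*}
Using $\psi\|d\|\leq\frac14\|G\|^2+\frac32\psi^2+\frac12\|e+b\|^2$ and $\|e+b\|^2\leq2\psi^2+2\|b\|^2$, we obtain
\begin{equation}\label{eq.move0}
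\E_k[V^+]-V\leq h\big(-\tfrac14\|G\|^2+\tfrac72\psi^2+2\|b\|^2-\Lambda^2\omega q\big)+2L\mathcal R .
\end{equation}

To bound $\mathcal R$, observe that
\begin{equation}\label{eq.delta}
\|\delta\|\leq C(\|s\|+\E_k[\|s\|]+h\rho).
\end{equation}
Subadditivity, \eqref{eq.Phi}, Jensen's inequality for $\Phi$, and $\Phi(h\rho)\leq h^2\rho^2\omega$ yield
\[
\mathcal R\leq\omega\,\E_k[\|\delta\|^2]+3\E_k[\Phi(\|\delta\|)]\leq C\big(\E_k[\|s\|^2]+h^2\rho^2\big)\omega+C\,\E_k[\Phi(\|s\|)].
\]
Considering $\rho\leq1$ and $\rho>1$ separately shows that $(1+\rho^2)\omega\leq2\omega+\psi^2$. So Lemma~\ref{lem.mom}(a)--(c) and \eqref{eq.t} give a constant $C_1$ with
\[
2L\mathcal R\leq C_1hw(\|G\|^2+\psi^2+\omega)+Crt^2 .
\]
Require $\bar w\leq1/(8C_1)$. If $\omega\rho^2\geq4C_1w$, then $C_1hw\omega\leq h\psi^2/4$. Otherwise, $\rho<1$ and $\rho^{2+\nu}<4C_1w$. In that case, $C_1hw\omega\leq Cw^\kappa\leq Crt^2$ by Lemma~\ref{lem.kappa} and $t\geq\sigma$. Substituting into \eqref{eq.move0} and using Lemma~\ref{lem.mom}(d), we find for every state that
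\begin{equation}\label{eq.move}
\E_k[V^+]\leq V-\tfrac h8\|G\|^2+4h\psi^2-h\Lambda^2\omega q+Crt^2 .
\end{equation}
For the state $(x,x)$, the right-hand side is at most $f(x)+Crt^2$.

\emph{Effect of a reset.} Taylor's theorem on $[z,x]$ and \eqref{eq.Phi} give
\[
f(x)-V\leq\|G\|\rho/\Lambda+\tfrac12q+L\omega\rho^2/\Lambda^2-\tfrac13\omega\rho^2 .
\]
Multiplying by $p=\Lambda h\omega$ and using $\psi\|G\|\leq\frac1{32}\|G\|^2+8\psi^2$, we obtain
\begin{equation}\label{eq.reset}
p(f(x)-V)\leq h\big(\tfrac1{32}\|G\|^2+\tfrac\Lambda2\omega q+(9-\tfrac\Lambda3)\psi^2\big).
\end{equation}

Finally, average \eqref{eq.move} for $(a_k,z_k)$ and for $(x,x)$ with weights $1-p\geq\frac12$ and $p$. By \eqref{eq.reset},
\[
\E_k[V_{k+1}]\leq V-\tfrac h{32}\|G\|^2+(13-\tfrac\Lambda3)h\psi^2-\tfrac h2(\Lambda^2-\Lambda)\omega q+Crt^2 .
\]
Since $\Lambda\geq42$ and $q\geq0$, this proves \eqref{eq.pot}.
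\end{proof}

\subsection{General (nonconvex) objective functions}

We use the Robbins--Siegmund theorem \cite{RS}. It states that if nonnegative adapted sequences satisfy $\E_k[X_{k+1}]\leq(1+A_k)X_k+B_k-D_k$, and $\sum(A_k+B_k)<\infty$ almost surely, then almost surely $X_k$ has a finite limit and $\sum D_k<\infty$.

\begin{theorem}\label{th.suff}
Suppose that Assumptions~\ref{ass.f} and \ref{ass.g} and conditions {\rm(C0)--(C4)} hold. Then, with probability one, $\{f(x_k)\}$ has a finite limit and $\nabla f(x_k)\to0$.
\end{theorem}

\begin{proof}
Since $w_k^{2+\nu}\leq\bar\gamma^\nu w_k^2\alpha_k^\nu$, condition (C2) implies $w_k\to0$. Choose $k_0$ with $w_k\leq\bar w$ for all $k\geq k_0$, and start the states at $(x_{k_0},x_{k_0})$. By Lemma~\ref{lem.pot} and $\sum r_k<\infty$, the Robbins--Siegmund theorem applies to $V_k-\finf$. Thus, almost surely, $V_k$ converges and $\sum h_k(\|G_k\|^2+\psi_k^2)<\infty$. By \eqref{eq.growth}, $\{t_k\}$ and $\{\rho_k\}$ are almost surely bounded. Lemma~\ref{lem.mom}(a) then gives $\inf_kh_k/w_k>0$.

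Put $Y_k:=\|G_k\|+\rho_k$, fix $\epsilon>0$, and let $I_k$ be the indicator of $\{Y_k\geq\epsilon\}$. On this event, $\|G_k\|^2+\psi_k^2$ is bounded below by a positive constant. Hence $\sum w_kI_k<\infty$ almost surely, and (C0) implies that $Y_k<\epsilon$ infinitely often.

A reset has probability at most $\Lambda w_k$ and changes $Y$ by at most $2\rho_k$. A move changes $Y$ by at most $(L+1)\|\delta\|$. So \eqref{eq.delta} and $\E_k[\|s_k\|]\leq w_kt_k$ give
\[
\E_k[|Y_{k+1}-Y_k|]\leq Cw_k(t_k+\rho_k).
\]
Therefore $\sum I_k\E_k[|Y_{k+1}-Y_k|]<\infty$ almost surely. Applying the Robbins--Siegmund theorem to the partial sums of $\sum I_k|Y_{k+1}-Y_k|$ shows that this series also converges almost surely. Following the sequence from index $k$ until it is first below $\epsilon$, we find
\[
Y_k\leq\epsilon+\sum_{j\geq k}I_j|Y_{j+1}-Y_j| .
\]
Thus $\limsup Y_k\leq\epsilon$. Taking $\epsilon=1,\frac12,\frac13,\dots$ shows that $Y_k\to0$ almost surely. It follows that $\|\nabla f(x_k)\|\leq Y_k\to0$ and $f(x_k)-V_k\to0$.
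\end{proof}

The proof also strengthens the almost-sure theorem of \cite{CS} in its own setting. Suppose that $\nu=0$ and that the conditional variance of $g_k$ is at most a constant $\sigma_k^2\leq\sigma^2$. The explicit factor $\sigma^2$ in Lemma~\ref{lem.mom}(d) can then be replaced by $\sigma_k^2$. Lemma~\ref{lem.kappa} is not needed, as $w_k^\kappa$ is the term in (C2). Hence (C3) can be replaced by $\sum\sigma_k^2w_k\beta_k^2<\infty$. This covers constant $(\gamma_1,\gamma_2)$, bounded $M_k$, $\alpha_k=\Theta(1/k)$, and $\sigma_k^2=O(\alpha_k)$, without the bound on $\E_k[\|g_k\|^2]$ assumed in \cite{CS}.

\subsection{Necessity of the conditions}

Call a schedule \emph{regular} if each of $\{\alpha_k\}$, $\{\beta_k\}$, and $\{w_kM_k\}$ is eventually monotone. A \emph{failing run} is a run satisfying Assumptions~\ref{ass.f} and \ref{ass.g} in which $n\leq2$, $f\in C^\infty$, $\|H_k\|\leq M_k$ for all $k$, every subproblem is solved exactly, and
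\[
\mathbb P\Big[\limsup_{k\to\infty}\|\nabla f(x_k)\|>0\Big]\geq\tfrac12 .
\]

Unless stated otherwise, the examples have $n=1$ and $H_k=0$, so that $s_k=-\varphi_k(|g_k|)g_k$. An \emph{exact step} is one with $g_k=\nabla f(x_k)$ and $H_k=0$. Fix a smooth function $B:\R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[\frac13,\frac23]$. Let $Q(u):=\int_u^\infty B\big/\int_0^1B$, which decreases from $1$ to $0$ on $[0,1]$. Each objective below carries a factor $\epsilon>0$, chosen small enough for Assumption~\ref{ass.f} to hold with the prescribed $L_g$ and $L_H$.

We begin with two elementary obstructions: steps that are too short, and long steps that recur.

\begin{lemma}\label{lem.easy}
There is a failing run if {\rm(C0)} fails, if {\rm(C1)} fails, or if {\rm(C2)} fails and $\inf_k\alpha_k>0$.
\end{lemma}

\begin{proof}
If $W:=\sum w_k<\infty$, take $f'(x)=-\epsilon Q(x)$, $x_1=-\epsilon W$, and exact steps. Then $x_k\leq0$ and $f'(x_k)=-\epsilon$ for all $k$.

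In the other two cases, put $u_k:=\gamma_{2,k}\alpha_k$ and $u_k:=w_k$, respectively. Then $\sum u_k^2=\infty$ and $u_k\leq U:=\bar\gamma\bar\alpha$. Let $f(x)=\epsilon x^2/2$. Form $g_k$ by adding to $f'(x_k)$ independent noise that takes each of the values $\pm\sigma U/u_k$ with probability $u_k^2/(2U^2)$ and is zero otherwise. Its variance is $\sigma^2$. By the Borel--Cantelli lemma, it is almost surely nonzero infinitely often.

If $x_k\to0$, then $|g_k|\geq\sigma U/(2u_k)$ at all sufficiently late such indices. There, $|s_k|\geq\sigma U/2$ in the first case, and $|s_k|\geq\min\{\sigma U/2,\inf_j\alpha_j\}$ in the second. Both contradict $x_k\to0$.
\end{proof}

A small bias can push the iterates up a long, gentle slope. The next lemma shows that if the total height gained is infinite, then it can be spent on infinitely many steep descents.

\begin{lemma}\label{lem.drift}
Let $w_k\to0$, and let $\{\mu_k\}_{k\geq k_0}\subset(0,1]$ be nonincreasing with $\sum w_k\mu_k^2=\infty$. Suppose there are $n\leq2$, constants $c,C>0$, and a summable sequence $\eta_k\geq0$ with the following property. For all $k\geq k_0$ and $v\in[-c,c\mu_k]$, there is a law of $(g,H)$, measurable in $v$, with
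\[
\E[g]=ve_1,\qquad\E[\|g-ve_1\|^2]\leq\sigma^2,\qquad\|H\|\leq M_k,
\]
under which the first coordinate $s$ of the solution of \eqref{eq.sub} satisfies
\[
\E[s]\geq cw_k\mu_k,\qquad\operatorname{Var}(s)\leq Cw_k\mu_k+\eta_k,\qquad s\leq Cw_k .
\]
Then there is a failing run.
\end{lemma}

\begin{proof}
The objective will depend only on the first coordinate, which we denote by $x$. Put $X_k:=c\sum_{j=k_0}^{k-1}w_j\mu_j$, so that $X_k\to\infty$. By comparison with an integral, we can choose $R>0$ such that
\begin{equation}\label{eq.R}
\sum_{k\geq k_0}\frac{Cw_k\mu_k+\eta_k}{(R+X_{k+1}/2)^2}\leq\frac{2C}{cR}+\frac1{R^2}\sum_k\eta_k\leq\frac12 .
\end{equation}
Let $y_k:=X_k/2-R$, and set $\bar\mu(x):=\mu_k$ on $[y_k,y_{k+1})$. This function is nonincreasing, and its integral is $\frac c2\sum w_k\mu_k^2=\infty$.

For $j=0,1,\dots$, define $c_j:=-1$ if $\sum_{i<j}c_i\geq1$, and $c_j:=\bar\mu(j+1)$ otherwise. The partial sums stay in $[0,2]$. Since $\sum_j\bar\mu(j+1)=\infty$, infinitely many $c_j$ equal $-1$. With $\epsilon\leq c$, define
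\[
f'(x):=\epsilon\sum_{j\geq0}c_jB(x-j).
\]
Then $f$ is bounded, $f'(0)=0$, and $f'(x)\in[-c,c\mu_k]$ whenever $x\geq y_k$.

Start at the origin. Use the given law with $v=f'(x_k)$ if $k\geq k_0$ and $x_k\geq y_k$, and take an exact step otherwise. Then $x_{k_0}=0$. Consider the martingale $Z_k:=\sum_{j=k_0}^{k-1}(s_j-\E_j[s_j])$. The H\'ajek--R\'enyi--Chow inequality \cite{Chow} states that, for positive nondecreasing constants $d_k$,
\[
\mathbb P[|Z_k|\geq d_k\text{ for some }k]\leq\sum_k\E[(Z_{k+1}-Z_k)^2]/d_{k+1}^2 .
\]
By \eqref{eq.R}, with probability at least $\frac12$, one has $|Z_k|<R+X_k/2$ for all $k$. On this event, induction gives $x_k\geq X_k+Z_k\geq y_k$ for all $k\geq k_0$. Hence $x_k\to\infty$, while $s_k\leq Cw_k\to0$. The iterates therefore visit $[j+\frac13,j+\frac23]$ for all large $j$, so $f'(x_k)=-\epsilon$ infinitely often.
\end{proof}

Such a bias can come from the normalization, or from correlation between $g_k$ and $H_k$.

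\begin{lemma}\label{lem.bias}
Suppose that the schedule is regular, {\rm(C0)} and {\rm(C1)} hold, and $w_k\to0$. If {\rm(C3)} or {\rm(C4)} fails, then there is a failing run.
\end{lemma}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem.drift} for large $k_0$, dropping the index $k$ where convenient.

\emph{Failure of} (C3). Let $\mu_k:=\min_{k_0\leq j\leq k}\beta_j/\bar\gamma$. Since $\{\beta_k\}$ is bounded and eventually monotone and positive, $\mu_k/\beta_k$ lies between two positive constants. Thus $\sum w_k\mu_k^2=\infty$. Put $c_1:=\min\{\sigma^2/18,1/(12\bar\gamma^2)\}$ and $\pi:=c_1\gamma_1^2$. For $|v|\leq1/(2\bar\gamma)$, let
\[
g=v+\frac3{\gamma_1}\ \text{ with probability }\pi,\qquad g=v-\frac{3\pi}{(1-\pi)\gamma_1}\ \text{ otherwise}.
\]
The mean is $v$ and the variance is at most $18c_1\leq\sigma^2$. The second value has modulus at most $1/\bar\gamma$, so $\varphi=w$ there. The first lies in $[2/\gamma_1,4/\gamma_1]$, where $w-\varphi\geq\alpha\beta/2$. Consequently,
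\[
\E[s]=-wv+\E[(w-\varphi(|g|))g]\geq w(c_1\beta-v)\quad\text{and}\quad s\leq w/\bar\gamma .
\]
The two values of $s$ differ by at most $5\alpha$. Since $w=\gamma_2\alpha+\alpha\beta$,
\[
\operatorname{Var}(s)\leq25c_1w^2\leq50c_1(\gamma_2^2\alpha^2+\bar\alpha w\beta).
\]
By (C1), the hypotheses hold for small enough $c$.

\emph{Failure of} (C4). Let $\mu_k:=\min\{\frac14,\min_{k_0\leq j\leq k}w_jM_j\}$. This sequence is either bounded away from zero or eventually equal to $w_kM_k$. In both cases $\sum w_k\mu_k^2=\infty$. Take $n=2$, $m:=\mu/w\leq M$, and $|v|\leq\sigma$. With a single uniformly random sign, let
\[
g=\begin{pmatrix}v\\\pm\sigma\end{pmatrix}\quad\text{and}\quad H=\pm m\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
By the optimality conditions \cite[\S7.2]{CGT}, a solution $s^*$ of \eqref{eq.sub} satisfies $(H+\lambda I)s^*=-g$ with $\lambda\geq m>0$ and $\|s^*\|=\Delta$. Hence $|\lambda-1/\varphi(\|g\|)|\leq m\leq1/(4w)$. As $\|g\|\leq2\sigma$, it follows that $3m\leq\lambda\leq C_2/w$, where $C_2:=2+2\sigma\bar\gamma$. In particular, the solution is unique. By symmetry, its first coordinate does not depend on the sign, and it equals
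\[
s=\frac{m\sigma-\lambda v}{\lambda^2-m^2}.
\]
If $v\leq\sigma\mu/(2C_2)$, then $s\geq m\sigma/(2\lambda^2)\geq\sigma w\mu/(2C_2^2)$. Also, $\operatorname{Var}(s)=0$ and $s\leq2\sigma w$. The hypotheses again hold for small enough $c$.
\end{proof}

The last obstruction involves no bias. The iterates climb a staircase of wells of width about $\alpha_k$. A jump to the next well has probability of order $w_k^2/\alpha_k^2$ and gains height of order $\alpha_k^{2+\nu}$. The product of these is the term in (C2).

\begin{lemma}\label{lem.ratchet}
Suppose that $\{\alpha_k\}$ is eventually nonincreasing with limit zero, and that {\rm(C1)} and {\rm(C3)} hold. If {\rm(C2)} fails, then there is a failing run.
\end{lemma}

\begin{proof}
\emph{Choice of scales.} Call $k$ \emph{good} if $\gamma_{1,k}\leq\alpha_k^{1+\nu}$. If $k$ is not good and $\alpha_k\leq1$, then
\[
w_k^2\alpha_k^\nu\leq\min\{w_k^2,w_k\gamma_{1,k}^2\}\leq4(\gamma_{2,k}^2\alpha_k^2+w_k\beta_k^2).
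\]
So the series in (C2) diverges along the good indices. For $i\geq1$, put
\[
\ell_i:=2^{-i},\qquad J_i:=\{k\text{ good}:\ell_i\leq\alpha_k<2\ell_i\},\qquad S_i:=\sum_{k\in J_i}w_k^2 .
\]
The sets $J_i$ are finite and, for large $i$, occur in increasing order in time. Moreover, $\sum S_i\ell_i^\nu=\infty$, and
\begin{equation}\label{eq.good}
w_k\leq8\ell_i^{2+\nu}\quad\text{for all }k\in J_i .
\end{equation}
Fix a small $\epsilon\leq1/(12\bar\gamma)$, let $c:=\min\{\epsilon,\sigma^2\}/8$, and then take $i_0$ large. Retain only those $i\geq i_0$ with $S_i\geq\ell_i^{1/2}$. The discarded terms of $\sum S_i\ell_i^\nu$ have a finite sum. From now on, $i$ ranges over retained indices. With $N_i:=\lfloor cS_i/(4\ell_i^2)\rfloor\geq1$, we have $\sum N_i\ell_i^{2+\nu}=\infty$. We can therefore choose $\chi_i\in\{0,1\}$, equal to $1$ infinitely often, such that
\begin{equation}\label{eq.budget}
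\sum_{j\leq i}\chi_j\leq\sum_{j<i}N_j\ell_j^{2+\nu}\quad\text{for all }i .
\end{equation}

\emph{The objective.} Divide $[0,\infty)$ into consecutive stages. Stage $i$ consists of a \emph{ramp} of length $1$ followed by $N_i$ \emph{cells} of length $\ell_i$. Let $i^-$ be the preceding retained index, with $i^-=i$ for the first stage. On a piece with left endpoint $p$, define
\[
f'(x):=\begin{cases}
-\epsilon\big(\ell_i^{1+\nu}+(\ell_{i^-}^{1+\nu}-\ell_i^{1+\nu})Q(x-p)+\chi_iB(x-p)\big)&\text{on the ramp},\\[2pt]
\epsilon\ell_i^{1+\nu}\big(6B((x-p)/\ell_i)-1\big)&\text{on a cell}.
\end{cases}
\]
Extend $f'$ to $x<0$ by the negative constant $f'(0)$. Then $f$ is smooth and $|f'|\leq5\epsilon$. On each piece, $f''$ is $O(\epsilon)$, is $\nu$-H\"older with constant $O(\epsilon)$, and vanishes at the endpoints. The implied constants depend only on $B$. Hence the same bounds hold on $\R$, with the H\"older constant doubled.

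A cell of stage $i$ raises $f$ by at least $\epsilon\ell_i^{2+\nu}$, and the ramp lowers it by at most $\epsilon(\ell_{i^-}+\chi_i)$. By \eqref{eq.budget} and $\sum\ell_i<\infty$, $f$ is bounded below. Thus Assumption~\ref{ass.f} holds.

\emph{The stochastic gradients.} Call the closed left half of a cell its \emph{well}. The derivative $f'$ is negative at the left end of a well and positive at the right end. Let $x_1$ be a zero of $f'$ in the first well. For each $k\in J_i$, toss an independent coin with success probability $\pi_k:=cw_k^2/\ell_i^2\leq\frac12$. If $k\in J_i$ and $x_k$ is in a well $[p,p+\ell_i/2]$ of stage $i$, set
\[
g_k:=-\frac{p+\ell_i-x_k}{w_k}\ \text{ on success},\qquad
g_k:=\frac{f'(x_k)+\pi_k(p+\ell_i-x_k)/w_k}{1-\pi_k}\ \text{ on failure}.
\]
In all other situations, take an exact step.

This estimate is unbiased. For large $i_0$, its variance is at most $2\pi_k(\ell_i/w_k+5\epsilon)^2\leq8c\leq\sigma^2$. By \eqref{eq.good},
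\begin{equation}\label{eq.comp}
\pi_k\ell_i/w_k\leq\epsilon\ell_i^{1+\nu}.
\end{equation}
On success, $|g_k|\leq\alpha_k/w_k=1/\gamma_{1,k}$, and in all other cases $|g_k|\leq12\epsilon\leq1/\bar\gamma$. Hence $s_k=-w_kg_k$ for all $k$.

\emph{The iterates.} They stay at $x_1$ until the first $J_i$ begins. For large $i_0$, one has $w_k\sup|f''|\leq1$ from then on. A success moves the iterate to the left endpoint of the next piece. A failure applies the map
\[
x\mapsto x-\frac{w_kf'(x)+\pi_k(p+\ell_i-x)}{1-\pi_k},
\]
whose derivative is $(1-w_kf''(x))/(1-\pi_k)\geq0$. By \eqref{eq.comp}, this map does not move $p$ to the left. It moves $p+\ell_i/2$ to the left. So it preserves the well.

The same argument with $\pi_k=0$ shows that exact steps preserve every well. As they are monotone on $\R$, they cannot carry a point of a ramp past the first well of its stage. On the ramp of stage $i$, step $k$ advances by at least $\epsilon\ell_i^{1+\nu}w_k$.

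Consider the shortest initial segment of $J_i$ on which $\sum w_k\geq1/(\epsilon\ell_i^{1+\nu})$. By \eqref{eq.good} and $S_i\geq\ell_i^{1/2}$, for large $i_0$ this segment exists and contributes at most $16\ell_i/\epsilon\leq S_i/2$ to $S_i$. The number of successes in the rest of $J_i$ thus has mean at least $cS_i/(2\ell_i^2)\geq2N_i$. By Chebyshev's inequality, it is less than $N_i$ with probability at most $8\ell_i^{3/2}/c$. For large $i_0$, these probabilities sum to at most $\frac12$.

Suppose that none of these exceptional events occurs. Assume inductively that, when $J_i$ begins, the iterate is on the ramp or in the first well of stage $i$. It has crossed the ramp by the end of the initial segment. The remaining successes then take it through all $N_i$ cells. Exact steps follow until the next retained set begins, which completes the induction. The iterates therefore cross every later ramp, using steps of length at most $5\epsilon w_k\to0$. On the middle third of each ramp with $\chi_i=1$, one has $|f'|\geq\epsilon$. Hence $|f'(x_k)|\geq\epsilon$ infinitely often.
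\end{proof}

Together, these examples give the converse of Theorem~\ref{th.suff}.

\begin{theorem}\label{th.nec}
For any $\nu\in[0,1]$ and positive $(L_g,L_H,\sigma)$, a regular schedule is convergent if and only if {\rm(C0)--(C4)} hold. If one of these conditions fails, then there is a failing run.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{th.suff}. Suppose that there is no failing run. By regularity, either $\alpha_k\to0$ or $\inf\alpha_k>0$. Lemma~\ref{lem.easy} shows that (C0) and (C1) hold, and that (C2) holds unless $\alpha_k\to0$. In either case, $w_k\to0$. Lemma~\ref{lem.bias} then gives (C3) and (C4). Finally, Lemma~\ref{lem.ratchet} gives (C2) when $\alpha_k\to0$.
\end{proof}

For constant $\gamma_1>\gamma_2$, conditions (C0) and (C3) are incompatible. This explains the need for vanishing variance in the almost-sure theorems of \cite{CS}. When these parameters may vary, the admissible stepsizes and Hessian bounds are as follows.

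\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Let $\{M_k\}$ be constant and let $\{w_k\}\subset(0,1]$ be nonincreasing. There is a regular convergent schedule with nominal stepsizes $w_k$ if and only if $\sum w_k=\infty$ and $\sum w_k^\kappa<\infty$. SG with these stepsizes is convergent if and only if $\sum w_k=\infty$ and $\sum w_k^2<\infty$.
\item[(b)] For an arbitrary sequence $\{M_k\}$, there is a convergent schedule if and only if $\sum1/(1+M_k)=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), necessity follows from Theorem~\ref{th.nec} and Lemma~\ref{lem.kappa}. For sufficiency, take
\begin{equation}\label{eq.choice}
\alpha_k=w_k^{1/(2+\nu)},\qquad\gamma_{1,k}=\alpha_k^{1+\nu},\qquad\gamma_{2,k}=\alpha_k^{2+\nu}.
\end{equation}
This schedule is regular and has $r_k\leq(3+M_k^2)w_k^\kappa$. The claim about SG is the case $\gamma_{1,k}=\gamma_{2,k}=1$ and $M_k=0$.

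For (b), put $d_k:=1/(1+M_k)$ and $P_k:=1+\sum_{j\leq k}d_j$. If $P_k\to\infty$, take $\gamma_{1,k}=\gamma_{2,k}=1$ and $\alpha_k=d_k/P_k$. Then $r_k\leq3d_k/P_k^2$. By the Abel--Dini theorem, $\sum d_k/P_k=\infty$ and $\sum d_k/P_k^2<\infty$, so Theorem~\ref{th.suff} applies. If instead $\sum d_k<\infty$, take $f'=-\epsilon Q$, $g_k=f'(x_k)$, and $H_k=M_k$. The solutions of \eqref{eq.sub} satisfy $|s_k|\leq\epsilon\min\{w_k,1/M_k\}$, which is summable. Starting far enough to the left gives $f'(x_k)=-\epsilon$ for all $k$.
\end{proof}

\section{Complexity Analysis}

The choice \eqref{eq.choice} also gives a finite-time guarantee with fixed parameters. Unlike the fixed-stepsize bound in \cite[\S4.2]{CS}, it tends to zero as the number of iterations grows, while the variance stays constant.

\begin{theorem}\label{th.rate}
Suppose that Assumptions~\ref{ass.f} and \ref{ass.g} hold with $M_k=M$. Given an integer $K$, put $\ell:=K^{-1/(4+3\nu)}$ and $T:=\lceil\ell^{-2-2\nu}\rceil$, and suppose that $\ell^{2+\nu}\leq\bar w$. Run $2K$ iterations of TRish with $(\alpha,\gamma_1,\gamma_2)=(\ell,\ell^{1+\nu},\ell^{2+\nu})$. Independently draw $R$ uniformly from $\{1,\dots,K\}$, and let $\bar x:=\frac1T\sum_{k=R}^{R+T-1}x_k$. Then, for every $\eta\in(0,1)$, with probability at least $1-\eta$,
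\[
\|\nabla f(\bar x)\|\leq CK^{-(1+\nu)/(4+3\nu)},
\]
where $C$ depends only on $(L,\sigma,M,f(x_1)-\finf,\eta)$.
\end{theorem}

\begin{proof}
Here $w=\ell^{2+\nu}$, $T\leq K$, $\ell^{-\nu}\leq wT\leq2\ell^{-\nu}$, and $r_k\leq C/K$. Start the states at $(x_1,x_1)$. By Lemma~\ref{lem.pot}, $W_k:=\E[1+V_k-\finf]$ satisfies
\[
W_{k+1}\leq(1+C/K)W_k-\tfrac1{32}\E[h_k\psi_k^2].
\]
Hence $\E[t_k^2]\leq C$ for $k\leq2K$, and $\sum_{k\leq2K}\E[h_k\psi_k^2]\leq C$. Lemma~\ref{lem.mom}(a) gives $\E[1/h_k]\leq C/w$. By the Cauchy--Schwarz inequality, for $0\leq j\leq T$,
\begin{equation}\label{eq.c1}
\E[\psi_{R+j}]\leq\frac1K\sum_{k\leq2K}\E[\psi_k]\leq\frac C{\sqrt{Kw}}=C\ell^{1+\nu}.
\end{equation}

In the rest of the proof, sums run over $R\leq k<R+T$. Let $D:=\sum\|a_{k+1}-a_k\|$. Only resets change $a_k$, so $\E_k[\|a_{k+1}-a_k\|]\leq2\Lambda w\psi_k$. Therefore
\begin{equation}\label{eq.c2}
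\E[D]\leq CwT\ell^{1+\nu}\leq C\ell .
\end{equation}
By Lemma~\ref{lem.step} and $(w-\varphi_k(y))y\leq w\gamma_1y^2$, one has $\|\E_k[s_k]+w\nabla f(x_k)\|\leq w\gamma_1t_k^2+2w^2Mt_k$. The martingale differences $\zeta_k$ satisfy $\E[\|\zeta_k\|^2]\leq Cw^2$. Thus
\begin{equation}\label{eq.c3}
\E\Big[\Big\|\sum(s_k+w\nabla f(x_k))\Big\|\Big]\leq Cw\sqrt T+CwT\ell^{1+\nu}\leq C\ell .
\end{equation}

By Markov's inequality and \eqref{eq.c1}--\eqref{eq.c3}, the following hold together with probability at least $1-\eta$. The quantities $\psi_R$, $\psi_{R+T}$, and $\frac1T\sum\psi_k$ are at most $C\ell^{1+\nu}$, while $D$ and the norm in \eqref{eq.c3} are at most $C\ell$. On this event, $\rho_R$ and $\rho_{R+T}$ are at most $C\ell$. Hence $\|\sum s_k\|\leq2\rho_R+D+2\rho_{R+T}\leq C\ell$, and so
\[
\Big\|\frac1T\sum\nabla f(x_k)\Big\|\leq\frac{C\ell}{wT}\leq C\ell^{1+\nu}.
\]
Let $\Omega(\tau):=\int_0^\tau\omega(y)\,dy\leq\tau\omega(\tau)$, which is convex and increasing. By \eqref{eq.mod}, $\nabla f(x)$ differs from its linearization at $a_R$ by at most $L\Omega(\|x-a_R\|)$. Applying this at $\bar x$ and at each $x_k$, and using Jensen's inequality, gives
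\[
\Big\|\nabla f(\bar x)-\frac1T\sum\nabla f(x_k)\Big\|\leq\frac{2L}T\sum\Omega(2\rho_k+D)\leq\frac CT\sum\psi_k+CD^{1+\nu}\leq C\ell^{1+\nu}.
\]
The last two displays prove the result.
\end{proof}

For a fixed confidence level, the complexity is $O(\epsilon^{-4})$ when $\nu=0$ and $O(\epsilon^{-7/2})$ when $\nu=1$, independently of $n$. Since Assumption~\ref{ass.g} permits $H_k=0$, these orders match the lower bounds in \cite{A23,A20}. Other methods already attain them. The theorem shows that TRish does so with one sample per iteration, without momentum or bounded noise.

\section{Conclusion}

For regular schedules, almost-sure convergence of second-order TRish in the fully stochastic regime is equivalent to \eqref{eq.main}. The four convergent series control, in turn, rare long steps, climbing through shallow wells, normalization bias, and bias from the stochastic Hessians. Whenever $\nu>0$, normalization permits stepsize sequences for which SG can fail.

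The necessity results are worst-case statements over Assumptions~\ref{ass.f} and \ref{ass.g}. The examples use noise laws that depend on the iteration number, and those in Lemmas~\ref{lem.drift}--\ref{lem.ratchet} have unbounded iterates. We have not determined the exact conditions for coercive objectives, for a sampling rule that does not depend on $k$, or for schedules that are not regular.

\end{document}
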